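# On the uncertainty in tomography from finitely many views

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function supported in a convex body $\Omega\subset\mathbb R^d$, $d\ge2$, is reconstructed from $l$ parallel-beam X-ray views, using a thin plate or Matérn prior of order $m>d/2$. The noise level $\sigma$ is small, but not exponentially small: $e^{-o(l)}\le\sigma=o(l^{-m})$. The leading term of the integrated posterior variance is computed exactly. The limiting distribution of the views attaches a zonoid $Z(\xi)$ to almost every frequency $\xi$, and the fraction of prior variance left by the data is the relative volume of the Minkowski difference $\Omega\ominus Z(\xi)$. The resulting formula is a lower bound for all designs and is attained by locally regular ones. It therefore gives the sharp asymptotics of the optimal choice of views in every dimension. In the plane, the optimal angular density is unique and proportional to the $L^{2m-1}$ norm of the chord lengths of $\Omega$. For a ball, the optimal constant is found in closed form. For a three-dimensional ball, equally spaced views around one axis are asymptotically optimal among all designs, and dividing the views between two axes is strictly worse.

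## 1. Tomography and regularization

In tomography a function is estimated from its integrals along lines. A *view* in direction $\theta$ is the function
$$P_\theta f(y)=\int f(y+t\theta)\,dt,\qquad y\in\theta^\perp .$$
Here $f$ vanishes outside a compact convex set $\Omega\subset\mathbb R^d$ with non-empty interior, and $d\ge 2$. A *design* is a list $\Theta=(\theta_1,\dots,\theta_l)$ of directions.

Write $\hat f(\xi)=\int f e^{-i\xi\cdot x}dx$. The Fourier transform of $P_\theta f$ is the restriction of $\hat f$ to $\theta^\perp$, so a design samples $\hat f$ on $l$ hyperplanes. Functions whose transforms vanish on all of them are invisible, and are called *ghosts*. Every design has infinitely many independent ghosts, so a prior is needed.

### 1.1. Regularization

Give $f$ the Gaussian prior with formal density $\exp(-S(f)/2)$, where $S$ is a roughness term of order $m$. Observe each view in independent white noise of level $\sigma>0$. The posterior covariance is the inverse of the operator on $L^2(\Omega)$ defined by the form
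$$H(f)=S(f)+\sigma^{-2}\sum_{j=1}^l\|P_{\theta_j}f\|^2 .$$
The overall uncertainty is the integral of the pointwise variance,
$$U(\Theta,\sigma)=\int_\Omega V_x\,dx=\operatorname{tr}H^{-1},$$
with $U=\infty$ if $H$ is singular. Up to a factor independent of the design, this is the criterion of Keren and Nissenboim [5], with regularization parameter $\lambda=\sigma^2$. They motivated it by asking where the X-ray cameras of a tokamak should be placed, and minimized it numerically for a few point samples.

Here the camera question is answered for parallel beams, many views and low noise, meaning
$$e^{-o(l)}\le\sigma_l=o(l^{-m}).\tag{1}$$
The answer is expressed by
$$I(\nu)=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{|\Omega\ominus Z_\nu(\xi)|}{|\xi|^{2m}}\,d\xi,\qquad \Omega\ominus Z=\{x:x+Z\subset\Omega\}.\tag{2}$$
In this formula $\nu$ is the limiting distribution of the directions, $Z_\nu(\xi)$ is a convex set defined in section 3.2, and $|\cdot|$ applied to a set is its volume. Under (1), regular designs have $U\sim I(\nu)l^{d-2m}$ (theorem 1), and the least uncertainty over all designs is asymptotic to $l^{d-2m}\min I$ (theorem 3). The minimum is computed for all planar convex bodies and for balls of every dimension (theorems 4 and 5).

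## 2. Previous work

### 2.1. Ghosts and resolution criteria

Crowther, DeRosier and Klug [3] related the number of equally spaced views to the attainable resolution. Logan [8] proved that ghosts in a disk have little energy below frequency $l$. Logan and Shepp [9] and Louis [10] analysed reconstruction and ghosts in disks and balls by orthogonal polynomials. Sobolev error bounds of the correct order are in Natterer's book [13], and lemma 5 below is an estimate of that kind. Stefanov [16] described aliasing for equally spaced planar views as a shift inversely proportional to the frequency. In that setting $Z_\nu(\xi)$ is a segment whose length is this shift.

The present results differ in three ways:

1. they give the leading constant of the error, which requires counting ghosts at every frequency above the resolution limit;
2. the support is any convex body, in any dimension;
3. the lower bound covers arbitrary designs, including clustered ones.

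### 2.2. Sampling on hyperplanes

Unnikrishnan and Vetterli [18] studied sampling on unions of periodic families of lines and hyperplanes. Their criterion is whether a polytope built from the spacings fits inside the spectrum. Rashkovskii, Ulanovskii and Zlotnikov [14] treated irregular parallel lines by dividing by a generating function.

Section 4 uses this classical idea of multiplying and dividing by a generating function, together with Landau's trace argument [6]. The zonoid of a hyperplane process is due to Matheron [11]. The new ingredient is a count of ghosts for arbitrary arrangements with a limiting density.

### 2.3. Optimal design

Projection directions have been optimized numerically for Bayesian criteria in [2, 4, 15]. In radial magnetic resonance imaging, Larson, Gurney and Nishimura [7] choose the angular density in proportion to the extent of the field of view, in order to avoid aliasing. That rule corresponds to the limit $m\to\infty$ of theorem 4.

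## 3. Mathematical analysis of the uncertainty

Function spaces are complexified, which changes no eigenvalue. Unmarked norms are $L^2$ norms, $B_r$ is the open ball of radius $r$ about the origin, $B=B_1$, and $h_K$ is the support function of $K$. Put $e_\xi(x)=e^{i\xi\cdot x}1_\Omega(x)$.

### 3.1. The priors

Let $m>d/2$ and $a(\xi)=(\kappa^2+|\xi|^2)^m$. Two roughness terms on $H^m(\Omega)$ are allowed.

- *Thin plate:* $m$ is an integer, $\kappa=0$, and $S(f)=\int_\Omega|\nabla^mf|^2$. For $m=d=2$ this is the term $\int (f_{uu}^2+2f_{uv}^2+f_{vv}^2)$ of [5].
- *Matérn:* $m$ is real, $\kappa>0$, and $S(f)$ is the minimum of $(2\pi)^{-d}\int a|\hat u|^2$ over all extensions $u$ of $f$.

Let $A$ be the operator of the form $S$. Only three properties are used.

**(S1)** $S(u|_\Omega)\le(2\pi)^{-d}\int a|\hat u|^2$ for $u\in H^m(\mathbb R^d)$. This is immediate.

**(S2)** There is an extension operator $\mathcal E$ with $\|\mathcal Ef\|\le C\|f\|$ and $\|\mathcal Ef\|_{H^m}^2\le C(S(f)+\|f\|^2)$. This is Stein's theorem for Lipschitz domains [17], with interpolation for non-integer $m$.

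**(S3)** The number of eigenvalues of $A$ below $t$ is asymptotic to $(2\pi)^{-d}|\Omega||B|t^{d/2m}$. See [1, 12] for the thin plate term and [20] for the Matérn term. Consequently
$$\operatorname{tr}(A+t)^{-1}\sim(2\pi)^{-d}|\Omega|\int(a+t)^{-1}d\xi\qquad(t\to\infty).$$

### 3.2. The design seen from a given frequency

Directions belong to $\mathbb P=S^{d-1}/\pm$. The hyperplane $\{\zeta:\theta\cdot\zeta+t=0\}$ is the point $(\theta,t)$ of $\mathcal H=(S^{d-1}\times\mathbb R)/\pm$. Radon measures on $\mathcal H$ carry the vague topology, which is metrizable.

An *arrangement* $X$ is a finite list of hyperplanes. It is *simple* if they are distinct. Its rescaled counting measure is
$$X^L=L^{-1}\sum_{(\theta,t)\in X}\delta_{(\theta,t/L)}.$$
The hyperplanes of a design, seen from the frequency $l\xi$, form the arrangement
$$X_l(\xi)=\{\theta_j^\perp-l\xi\}_j=\{(\theta_j,l\theta_j\cdot\xi)\}_j .$$
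For a finite measure $\nu$ on $\mathbb P$, let $\nu^{\xi,\varepsilon}$ be $\varepsilon^{-1}$ times its image under $\theta\mapsto(\theta,\theta\cdot\xi/\varepsilon)$. With $\nu_l=l^{-1}\sum_j\delta_{\theta_j}$ this gives
$$X_l(\xi)^{\varepsilon l}=\nu_l^{\xi,\varepsilon}.\tag{3}$$

**Lemma 1.** *For almost every $\xi$ there is a finite measure $\nu_\xi$ on $\mathbb P$ such that $\nu^{\xi,\varepsilon}\to\nu_\xi\otimes dt$ as $\varepsilon\to0$. It is carried by directions orthogonal to $\xi$, and $\nu_{r\xi}=\nu_\xi/r$ for $r>0$.*

**Proof.** For $\varphi\in C(\mathbb P)$, let $M_\varphi$ be the signed measure on $\mathbb R^d$ obtained by integrating surface measure on $\theta^\perp$ against $\varphi\,d\nu$. By Lebesgue's differentiation theorem, at almost every $\xi$ the measures $\varepsilon^{-d}M_\varphi(\xi+\varepsilon\,\cdot)$ converge to $D_\varphi(\xi)d\zeta$, where $D_\varphi$ is the density of the absolutely continuous part.

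Take a countable dense family of $\varphi$ containing $1$. Since $|M_\varphi|\le\|\varphi\|_\infty M_1$, convergence then holds for all $\varphi$ outside one null set. The positive functional $\varphi\mapsto D_\varphi(\xi)$ defines $\nu_\xi$, measurably in $\xi$. Approximation by sums of products gives, for $\Psi\in C_c(\mathbb P\times\mathbb R^d)$,
$$\varepsilon^{-1}\int d\nu(\theta)\int_{\theta\cdot\zeta=-\theta\cdot\xi/\varepsilon}\Psi(\theta,\zeta)\longrightarrow\iint\Psi\,d\zeta\,d\nu_\xi .$$
For $\psi\in C_c(\mathcal H)$ take $\Psi=\psi(\theta,-\theta\cdot\zeta)\,b(|\zeta-(\theta\cdot\zeta)\theta|)$, where $b$ is a radial bump of integral one on $\mathbb R^{d-1}$. This proves the convergence. The other two assertions follow from the definition of $\nu^{\xi,\varepsilon}$. □

For a finite measure $\mu$ on $\mathbb P$, define the zonoid $Z(\mu)$ by
$$h_{Z(\mu)}(e)=\pi\int|\theta\cdot e|\,d\mu(\theta).$$
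The set in (2) is $Z_\nu(\xi)=Z(\nu_\xi)$. Write $v_\nu(\xi)=|\Omega\ominus Z_\nu(\xi)|$. This function decreases when $\nu$ increases, and for $c>0$
$$v_{c\nu}(\xi)=v_\nu(\xi/c),\qquad I(c\nu)=c^{d-2m}I(\nu).\tag{4}$$

### 3.3. The asymptotic uncertainty

Some local condition is needed for an upper bound, since taking every view twice leaves $\nu$ unchanged.

**Definition.** A sequence of designs $\Theta_l$, possibly random, is *regular with limit $\nu$* if $\nu_l\to\nu$ weakly almost surely and the following hold.

- **(R1)** There is a non-random $C_0$ such that $\min_j|\theta_j\cdot e|\le C_0/l$ for all $l$ and all unit vectors $e$.
- **(R2)** For almost every $\xi$ and every neighbourhood $\mathcal U$ of $\nu_\xi\otimes dt$,
$$\lim_{L\to\infty}\liminf_{l\to\infty}\operatorname{Prob}\big(X_l(\xi)^L\in\mathcal U\big)=1.$$
- **(R3)** For almost every $\xi$ and every $R$, let $p_l(\delta)$ be the probability that two members of $X_l(\xi)$ with $|t|\le R$ are at distance less than $\delta$ in $\mathcal H$. Then $\lim_{\delta\to0}\limsup_lp_l(\delta)=0$.

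Lemma 7 supplies regular designs with limits arbitrarily close to any given $\nu$. Below, $\mathbb E U$ is the average over the random design.

**Theorem 1.** *Let $\Omega\subset\mathbb R^d$ be a convex body, $d\ge2$, $m>d/2$, and let $S$ be either term of section 3.1.*

*(a) For any designs with $\nu_l\to\nu$ weakly, and any $\sigma_l\ge e^{-o(l)}$,*
$$\liminf l^{2m-d}U(\Theta_l,\sigma_l)\ge I(\nu).$$
*This also holds along subsequences.*

*(b) For regular designs with limit $\nu$, and any $\sigma_l=o(l^{-m})$,*
$$\limsup l^{2m-d}\,\mathbb E\,U(\Theta_l,\sigma_l)\le I(\nu).$$

*Hence, under (1), regular designs satisfy $l^{2m-d}\,\mathbb E\,U\to I(\nu)$.*

The last assertion follows from (a), (b) and Fatou's lemma. Parts (a) and (b) are proved in section 5, using the ghost count of the next section.

## 4. Counting the ghosts

For an arrangement $X$, let $\Pi_X$ be the orthogonal projection of $L^2(\Omega)$ onto the functions whose transforms vanish on every hyperplane of $X$. Put $k_X(b)=\|\Pi_Xe_b\|^2\le|\Omega|$.

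**Theorem 2.** *Let $\mu$ be a finite measure on $\mathbb P$, let $v=|\Omega\ominus Z(\mu)|$, and let $\tau>0$. There are $c>0$, $L_0$ and a neighbourhood $\mathcal U$ of $\mu\otimes dt$ such that the following hold whenever $L\ge L_0$ and $X^L\in\mathcal U$.*

*(a) There is a space $V$ of Schwartz functions with $\dim V\ge(2\pi)^{-d}|B_L|(v-\tau)$. For each $u\in V$, the transform $\hat u$ is supported in $B_L$ and vanishes on $X$, and*
$$|u(x)|\le e^{-cL}(1+|x|)^{-d}\|u\|\qquad(x\notin\Omega).$$

*(b) If $X$ is simple, the mean of $k_X$ over $B_L$ is at most $v+\tau$.*

It suffices to prove the conclusions eventually along every sequence with $L\to\infty$ and $X^L\to\mu\otimes dt$, with $c$ chosen in advance. Fix such a sequence. Throughout this section, $o(\cdot)$ refers to it and is uniform over the functions considered.

Write $Z=Z(\mu)$ and $N=(L/2\pi)^d$. The map $\mathcal Ff(\zeta)=N^{1/2}\hat f(L\zeta)$ is unitary. For compact convex $K$ and a unit vector $f\in L^2(K)$, the Cauchy–Schwarz inequality gives
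$$|\mathcal Ff(\zeta)|\le\exp\big(Lh_K(\operatorname{Im}\zeta)+o(L)\big),\qquad\zeta\in\mathbb C^d.\tag{5}$$

### 4.1. A generating polynomial

**Lemma 2.** *There are $R_L\to\infty$ and $c_L>0$ such that*
$$G(\zeta)=c_L\prod_{(\theta,t)\in X,\ |t|\le R_LL}(\theta\cdot\zeta+t/L)$$
*has the following properties. The function $L^{-1}\log|G|$ tends to $h_Z(\operatorname{Im}\zeta)$ in $L^1_{\rm loc}(\mathbb C^d)$, and to $0$ in $L^1_{\rm loc}(\mathbb R^d)$. Uniformly on compact subsets of $\mathbb C^d$,*
$$|G(\zeta)|\le\exp\big(Lh_Z(\operatorname{Im}\zeta)+o(L)\big).\tag{6}$$

**Proof.** Fix $R$. On $\{|t|\le R\}$ the measures $X^L$ converge weakly to $\mu\otimes dt$. The map $(\theta,t)\mapsto\log|\theta\cdot\zeta+t|$ is continuous into both $L^1_{\rm loc}$ spaces. Its integrals therefore converge in both spaces to
$$\int d\mu(\theta)\int_{-R}^R\log|\theta\cdot\zeta+t|\,dt .$$
The identity $\int_0^\infty\log|1-z^2/t^2|\,dt=\pi|\operatorname{Im}z|$ shows that, for $|z|\le R/2$,
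$$\int_{-R}^R\big(\log|z+t|-\log|t|\big)dt=\pi|\operatorname{Im}z|+O(|z|^2/R).$$
Absorb the term independent of $\zeta$ into $c_L$, and let $R=R_L$ grow sufficiently slowly. This proves both limits.

The function $\log|G|$ is subharmonic, so it is bounded by its mean over a ball of radius $r$ in $\mathbb C^d$. On compact sets this gives $L^{-1}\log|G(\zeta)|\le h_Z(\operatorname{Im}\zeta)+Cr+o(1)$. Letting $r\to0$ proves (6). □

### 4.2. Localization

Fix $0<\eta<1/8$. Choose $\psi\in C_c^\infty(B)$ with $0\le\psi\le1$ and $\psi=1$ on $B_{1-\eta}$. Let $\chi$ be the convolution of $1_{B_{1-3\eta}}$ with $N^{1/2}e^{-L\zeta\cdot\zeta/2}$.

The function $\chi$ is entire, and $\chi\ge1/2$ on $B_{1-4\eta}$ for large $L$. For real $p,q$,
$$|\chi(p+iq)|\le2^{d/2}\exp\Big(\tfrac L2|q|^2-\tfrac L4\operatorname{dist}(p,B_{1-3\eta})^2\Big).\tag{7}$$

**Lemma 3.** *Let $h$ be continuous and positively homogeneous of degree one. Let $\Phi$ be entire, with $|\Phi(\zeta)|\le\exp(Lh(\operatorname{Im}\zeta)+o(L))$ on compact sets. Put $u=\mathcal F^{-1}(\psi\chi\Phi)$. For large $L$,*
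$$|u(x)|\le e^{-\eta^2L/5}(1+|x|)^{-d}$$
*at every $x$ such that $x\cdot e>h(e)+\eta$ for some unit vector $e$.*

**Proof.** Put $W(\zeta)=\chi(\zeta)\Phi(\zeta)e^{iL\zeta\cdot x}$ and $F(s)=\int\psi(p)W(p+ise)\,dp$, so that $u(x)=N^{1/2}F(0)$. By (7), for $0\le s\le\eta$,
$$|W(p+ise)|\le\exp\Big(L\big(\tfrac{s^2}2-s\eta-\tfrac14\operatorname{dist}(p,B_{1-3\eta})^2\big)+o(L)\Big).$$
Thus $|F(\eta)|\le e^{-\eta^2L/2+o(L)}$.

Holomorphy and integration by parts give $F'(s)=-i\int\partial_e\psi(p)\,W(p+ise)\,dp$. On the support of $\nabla\psi$ the distance above is at least $2\eta$, so $|F'(s)|\le e^{-\eta^2L+o(L)}$. Hence
$$|u(x)|\le e^{-\eta^2L/2+o(L)}.$$

Cauchy's estimates on polydisks of radius $1/L$ bound the derivatives of $\psi\chi\Phi$ of order at most $2d$ by $e^{o(L)}$. Integration by parts then gives $|u(x)|\le e^{o(L)}(1+|x|)^{-2d}$. Take the geometric mean of the two bounds. □

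The next lemma is Landau's trace argument [6]. For bounded measurable sets $K,D$, let $T_{K,D}=1_K\mathcal F^{-1}1_D\mathcal F1_K$. Then $0\le T_{K,D}\le1$ and $\operatorname{tr}T_{K,D}=N|K||D|$.

**Lemma 4.** *Let $K$ be fixed, and let $D$ differ from a fixed ball by a set of measure $o(1)$. Then $T=T_{K,D}$ has $N|K||D|+o(N)$ eigenvalues in $[1/2,1]$, and its other eigenvalues have sum $o(N)$.*

**Proof.** If $D$ is a fixed ball, Plancherel's theorem and dominated convergence give
$$\operatorname{tr}T^2=(2\pi)^{-2d}\iint_{LD\times LD}|\hat1_K(\xi-\xi')|^2d\xi\,d\xi'=N|K||D|+o(N).$$
Changing $D$ by measure $o(1)$ changes $T$ by $o(N)$ in trace norm. So $\operatorname{tr}(T-T^2)=o(N)$, which implies both assertions. □

### 4.3. Proof of theorem 2

For real $s$, put
$$K_s=\{x:\ x\cdot e\le h_\Omega(e)-h_Z(e)+s\text{ for all }|e|=1\}.$$
Then $K_0=\Omega\ominus Z$. The sets $K_s$ decrease to $K_0$ as $s\downarrow0$, and increase to its interior as $s\uparrow0$. Therefore $|K_s|\to v$ as $s\to0$.

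*(a) Multiplication by $G$.* We may assume $v>\tau$. Choose $\eta$ with $|K_{-\eta}||B_{1-4\eta}|>(v-\tau)|B|$, and put $c=\eta^2/6$. By lemma 2 there is $\delta=o(1)$ such that
$$D=\{\zeta\in B_{1-4\eta}:|G(\zeta)|\ge e^{-\delta L}\}$$
omits only measure $o(1)$ from $B_{1-4\eta}$. Let $V_0\subset L^2(K_{-\eta})$ be spanned by the eigenfunctions of $T_{K_{-\eta},D}$ with eigenvalue at least $1/2$. By lemma 4, its dimension is eventually at least $N|B|(v-\tau)$.

For a unit vector $g\in V_0$, put $u=\mathcal F^{-1}(\psi\chi G\,\mathcal Fg)$. Integration over $D$ gives $\|u\|^2\ge e^{-2\delta L}/8$. In particular the linear map $g\mapsto u$ is injective. Let $V$ be its range.

The transform $\hat u$ is supported in $B_L$. It vanishes on $X$, because every hyperplane meeting $B_L$ contributes a factor to $G$. By (5) and (6), lemma 3 applies with $h(e)=h_\Omega(e)-\eta|e|$, and so covers every $x\notin\Omega$. Together with the lower bound on $\|u\|$, this proves (a).

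*(b) Division by $G$.* Fix any $\eta\in(0,1/8)$ and put $T=T_{\Omega,B_{1-4\eta}}$. Let $V_0$ be spanned by the eigenfunctions of $\Pi_XT\Pi_X$ with eigenvalue greater than $\eta$. The ordered eigenvalues of this operator do not exceed those of $T$. By lemma 4,
$$(2\pi)^{-d}\int_{B_{(1-4\eta)L}}k_X=\operatorname{tr}(\Pi_XT\Pi_X)\le\dim V_0+\eta N|\Omega||B|+o(N).\tag{8}$$

Let $f\in V_0$ be a unit vector. The entire function $\mathcal Ff$ vanishes on the rescaled real hyperplanes, and hence on their complexifications. The factors of $G$ are distinct, so $\Phi=\mathcal Ff/G$ is entire.

Bound $\log|\Phi|=\log|\mathcal Ff|-\log|G|$ by its mean over small complex balls. Then (5) and the $L^1_{\rm loc}(\mathbb C^d)$ convergence in lemma 2 give
$$|\Phi(\zeta)|\le\exp\big(L(h_\Omega-h_Z)(\operatorname{Im}\zeta)+o(L)\big)$$
on compact sets.

Put $u=\mathcal F^{-1}(\psi\chi\Phi)$. By lemma 3, its norm outside $K_\eta$ is $O(e^{-\eta^2L/5})$. On the other hand, $\int_{B_{1-4\eta}}|\mathcal Ff|^2\ge\eta$ and $|G|\le e^{o(L)}$ on $B$, so $\|u\|\ge e^{-o(L)}$.

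Thus the quadratic form of the positive operator $1_B\mathcal F1_{K_\eta}\mathcal F^{-1}1_B$ is at least $1-o(1)$ on the unit sphere of a space of dimension $\dim V_0$. Its trace is $N|K_\eta||B|$, so $\dim V_0\le(1+o(1))N|K_\eta||B|$.

Insert this in (8), and use $k_X\le|\Omega|$ on the rest of $B_L$. The mean of $k_X$ over $B_L$ is at most $|K_\eta|+(4d+1)\eta|\Omega|+o(1)$. For small $\eta$ this is eventually below $v+\tau$. □

## 5. From ghosts to uncertainty

### 5.1. The lower bound

Fix $R>1$ and $\tau>0$. Let $\mathcal A=\{1/R<|\xi|<R\}$, and write $v=v_\nu$. For almost every $\xi\in\mathcal A$, every sufficiently small $\varepsilon$ has three properties:

- the closed ball $\bar B(\xi,\varepsilon)$ lies in $\mathcal A$;
- $\nu^{\xi,\varepsilon}$ is interior to the neighbourhood that theorem 2 assigns to $\nu_\xi$ and $\tau$;
- the following inequality holds:
$$\frac{|B_\varepsilon|(v(\xi)-\tau)}{(|\xi|+\varepsilon)^{2m}}\ge\int_{B(\xi,\varepsilon)}\Big(\frac{v(\zeta)}{|\zeta|^{2m}}-2\tau R^{2m}\Big)d\zeta.\tag{9}$$

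These follow from lemma 1 and Lebesgue's differentiation theorem. By Vitali's covering theorem, finitely many disjoint such balls $B(\xi_i,\varepsilon_i)$ cover $\mathcal A$ up to measure $\tau$. Fix them, and let $l\to\infty$.

By (3) and $\nu_l\to\nu$, theorem 2(a) eventually applies to $X_l(\xi_i)$ with $L=\varepsilon_il$. Multiply the resulting space by $e^{il\xi_i\cdot x}$, and call it $V_i$. Transforms of functions in $V_i$ are supported in $lB(\xi_i,\varepsilon_i)$ and vanish on every $\theta_j^\perp$. In particular the $V_i$ are mutually orthogonal.

Let $u=\sum u_i$ with $u_i\in V_i$, and put $f=u1_\Omega$. Outside $\Omega$ we have $|u(x)|\le Ce^{-cl}(1+|x|)^{-d}\|u\|$ for some $c>0$. Hence
$$\|f\|^2=(1-o(1))\sum_i\|u_i\|^2.$$
Since $P_{\theta_j}u=0$, we also have
$$\|P_{\theta_j}f\|=\|P_{\theta_j}(u-f)\|\le Ce^{-cl}\|u\|.$$
As $\sigma_l\ge e^{-o(l)}$, the data term of $H(f)$ is $o(\|u\|^2)$. By (S1),
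$$H(f)\le(1+o(1))\sum_il^{2m}(|\xi_i|+\varepsilon_i)^{2m}\|u_i\|^2.$$

The min–max principle now gives
$$\operatorname{tr}H^{-1}\ge(1-o(1))\sum_i\frac{\dim V_i}{l^{2m}(|\xi_i|+\varepsilon_i)^{2m}}.$$
Here $\dim V_i\ge(2\pi)^{-d}l^d|B_{\varepsilon_i}|(v(\xi_i)-\tau)$. Apply (9), let $\tau\to0$, and then let $R\to\infty$. This proves theorem 1(a). □

### 5.2. The upper bound

Assume now that the designs are regular and $\sigma=o(l^{-m})$. The proof needs two lemmas.

**Lemma 5.** *For large $l$, $H(f)\ge c\,l^{2m}\|f\|^2$, where $c>0$ is not random.*

**Proof.** For $f\in L^2(\Omega)$ one has $\hat f=\hat f*\phi$ with a fixed Schwartz function $\phi$. Young's inequality gives the Plancherel–Pólya bound
$$\int\sup_{|b|\le R}\big(|\hat f|^2+|\nabla\hat f|^2\big)(\xi+b)\,d\xi\le C_R\|f\|^2.\tag{10}$$

Let $0<\delta<1$ and $r=\delta l/C_0$. By (R1), every $\xi\in B_r$ is within $\delta$ of some $\theta_j^\perp$. Comparing $\hat f(\xi)$ with the nearby values on that hyperplane gives
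$$|\hat f(\xi)|^2\le C\delta^{1-d}\sum_j\int_{\theta_j^\perp\cap B(\xi,2\delta)}|\hat f|^2+C\delta^2\sup_{B(\xi,2)}|\nabla\hat f|^2.$$
Integration yields $\int_{B_r}|\hat f|^2\le C\sum_j\|P_{\theta_j}f\|^2+C\delta^2\|f\|^2$.

Now split the integral $\|f\|^2=(2\pi)^{-d}\int\hat f\,\overline{\widehat{\mathcal Ef}}$ at $|\xi|=r$. The Cauchy–Schwarz inequality and (S2) give
$$\|f\|^2\le C\sum_j\|P_{\theta_j}f\|^2+C\delta^2\|f\|^2+Cr^{-2m}\big(S(f)+\|f\|^2\big).$$
Choose $\delta$ small and then $l$ large, so that the terms in $\|f\|^2$ can be absorbed. □

To control the noise, only bounded combinations of the data will be used. Let $\mathcal R(X,R)$ be the set of functions
$$\sum_{Y\in X}\int_Yq_Y(b)e_b\,db,\qquad q_Y\in C_c(Y\cap B_R),\qquad\sum_Y\big(\|q_Y\|_{L^1}+\|q_Y\|_{L^2}\big)\le R.$$
Let $k_{X,R}(b)\le|\Omega|$ be the squared distance in $L^2(\Omega)$ from $e_b$ to $\mathcal R(X,R)$. It has three elementary properties.

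- It decreases when hyperplanes are added.
- It decreases to $k_X(b)$ as $R\to\infty$, because the orthogonal complement of the linear space $\bigcup_R\mathcal R(X,R)$ is the range of $\Pi_X$.
- For a fixed number of hyperplanes it is upper semicontinuous in $X$, because each $q_Y$ can be carried to a nearby hyperplane by a small rigid motion.

**Lemma 6.** *For $0\le w\in C_c(\mathbb R^d)$,*
$$\lim_{R\to\infty}\limsup_{l\to\infty}\mathbb E\int w(\xi)\,k_{X_l(\xi),R}(0)\,d\xi\le\int w\,v_\nu .$$

**Proof.** Let $\bar k_{L,R}(X)$ be the mean of $k_{X,R}$ over $B_L$. We first show that, for almost every $\xi$,
$$\limsup_{L\to\infty}\ \lim_{R\to\infty}\ \limsup_{l\to\infty}\ \mathbb E\,\bar k_{L,R}(X_l(\xi))\le v_\nu(\xi).\tag{11}$$

Given $\tau$, take $\mathcal U$ from theorem 2 for $\mu=\nu_\xi$. We may assume that $\mathcal U$ is closed and is defined by finitely many test functions supported in $\{|t|<R_0\}$.

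Fix any sufficiently large $L$. By (R2) and (R3) there is $\delta>0$ such that, for large $l$ and with probability at least $1-2\tau$, the hyperplanes of $X_l(\xi)$ with $|t|\le R_0L$ form a $\delta$-separated arrangement $X$ with $X^L\in\mathcal U$.

These arrangements have bounded cardinality and form a compact set. On it, the upper semicontinuous functions $\bar k_{L,R}$ decrease with $R$. By theorem 2(b), their limit is at most $v_\nu(\xi)+\tau$. By compactness they are uniformly below $v_\nu(\xi)+2\tau$ for large $R$. The exceptional event contributes at most $2\tau|\Omega|$, and (11) follows.

Translation in frequency gives $k_{X_l(\xi+b/l),R+L}(0)\le k_{X_l(\xi),R}(b)$ for $b\in B_L$. Average over $b$ and use the uniform continuity of $w$. For fixed $L$ and $R$ this gives
$$\int w(\xi)\,k_{X_l(\xi),R+L}(0)\,d\xi\le\int w(\xi)\,\bar k_{L,R}(X_l(\xi))\,d\xi+o(1).$$
All the integrands are bounded by $|\Omega|w$. The lemma follows from (11) and the reverse Fatou lemma. □

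**Proof of theorem 1(b).** Fix $\varepsilon>0$. Put $t=\varepsilon l^{2m}$ and $C_t=(H+t)^{-1}$. By lemma 5 and Plancherel's theorem,
$$U\le(1+C\varepsilon)\operatorname{tr}C_t,\qquad\operatorname{tr}C_t=\frac{l^d}{(2\pi)^d}\int\langle e_{l\xi},C_te_{l\xi}\rangle\,d\xi.\tag{12}$$

Let $Q=1_\Omega(a(-i\nabla)+t)^{-1}1_\Omega$ and $\Delta=(A+t)^{-1}-Q$. For a strictly positive operator $M$,
$$\langle g,M^{-1}g\rangle=\sup_f\{2\operatorname{Re}\langle g,f\rangle-\langle f,Mf\rangle\}.$$
With (S1), this formula shows that $\Delta\ge0$. Since $\operatorname{tr}Q=(2\pi)^{-d}|\Omega|\int(a+t)^{-1}$, property (S3) gives $\operatorname{tr}\Delta=o(l^{d-2m})$.

The same formula shows that any decomposition $e_{l\xi}=g+\sum_jP_{\theta_j}^*y_j$ satisfies
$$\langle e_{l\xi},C_te_{l\xi}\rangle\le\langle g,Qg\rangle+\langle g,\Delta g\rangle+\sigma^2\sum_j\|y_j\|^2.\tag{13}$$

Fix $R$ and $\Lambda$. Take $g=e_{l\xi}\,r$, where $r\in e_0-\mathcal R(X_l(\xi),R)$. The frequencies contributed by the $j$th hyperplane lie in $\theta_j^\perp$. So a decomposition as above exists, with $\sum_j\|y_j\|^2\le(2\pi)^{d-1}R^2$. The three terms of (13) are estimated in turn.

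*The noise term* is $o(l^{-2m})$, uniformly in $\xi$ and $r$.

*The term containing $\Delta$.* Let $\Delta$ have eigenvalues $\delta_i$ and orthonormal eigenfunctions $f_i$. For every choice of $r$,
$$\langle g,\Delta g\rangle\le(1+R)^2\sum_i\delta_i\sup_{|b|\le R}|\hat f_i(l\xi+b)|^2.$$
By (10), its total contribution to (12) is at most $C_R\operatorname{tr}\Delta=o(l^{d-2m})$.

*The term containing $Q$* equals $(2\pi)^{-d}\int|\hat r(b)|^2(a(l\xi+b)+t)^{-1}db$. The functions $r$ are uniformly bounded and uniformly Lipschitz on $\Omega$. They therefore lie in a compact subset of $L^2(\Omega)$, and their transforms have uniformly small tails.

The factor $l^{2m}/(a(l\xi+b)+t)$ is at most $1/\varepsilon$. It converges, locally uniformly in $(\xi,b)$, to $w_\varepsilon(\xi)=(|\xi|^{2m}+\varepsilon)^{-1}$. Hence, uniformly in $r$ and in $|\xi|\le\Lambda$,
$$l^{2m}\langle g,Qg\rangle=w_\varepsilon(\xi)\|r\|^2+o(1).\tag{14}$$

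For $|\xi|\le\Lambda$, take the infimum over $r$. For $|\xi|>\Lambda$, take $r=e_0$ and $y_j=0$. Subtracting the integral of (14) with $r=e_0$ from the formula for $\operatorname{tr}Q$ shows that
$$\int_{|\xi|>\Lambda}l^{2m}\langle e_{l\xi},Qe_{l\xi}\rangle\,d\xi\longrightarrow|\Omega|\int_{|\xi|>\Lambda}w_\varepsilon .$$

Altogether, with an error term that is not random,
$$(2\pi)^dl^{2m-d}\operatorname{tr}C_t\le\int_{|\xi|\le\Lambda}w_\varepsilon(\xi)\,k_{X_l(\xi),R}(0)\,d\xi+|\Omega|\int_{|\xi|>\Lambda}w_\varepsilon+o(1).$$
Take expectations and apply lemma 6 with $w_\varepsilon1_{B_\Lambda}\le w\le w_\varepsilon$. Then let $\Lambda\to\infty$. Since $w_\varepsilon\le|\xi|^{-2m}$, equation (12) gives $\limsup l^{2m-d}\,\mathbb EU\le(1+C\varepsilon)I(\nu)$. Finally let $\varepsilon\to0$. □

## 6. Optimal sampling

Let $\rho$ be a continuous, positive, $\pi$-periodic probability density on $[0,\pi)$. The *tilt series* with density $\rho$ consists of the directions $(\cos\phi_j,\sin\phi_j,0,\dots,0)$, where $\int_0^{\phi_j}\rho=j/l$. For $\rho=1/\pi$ it is equiangular, and its limit is denoted $\nu^\circ$.

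**Lemma 7.** *Every tilt series is regular. Also, let $\nu$ be any probability measure on $\mathbb P$ and let $0<\varepsilon<1$. Take $\lceil\varepsilon l\rceil$ directions forming an equiangular tilt series, and draw the others independently from $\nu$. These designs are regular with limit $(1-\varepsilon)\nu+\varepsilon\nu^\circ$.*

**Proof.** Weak convergence is clear in both cases. The tilt angles have gaps $O(1/l)$, which gives (R1).

Suppose $\xi'=(\xi_1,\xi_2)\ne0$, and let $\theta(\xi)$ be the direction in the tilt plane orthogonal to $\xi$. For a tilt series, the members of $X_l(\xi)$ with $|t|\le R$ have normals tending to $\theta(\xi)$. Their consecutive offsets differ by $|\xi'|/\rho(\theta(\xi))+o(1)$. This gives (R3), and Riemann sums give (R2), with
$$\nu_\xi=\frac{\rho(\theta(\xi))}{|\xi'|}\,\delta_{\theta(\xi)}.\tag{15}$$

In the second design, each random hyperplane has law $l^{-1}\nu^{\xi,1/l}$. Fix $\psi\in C_c(\mathcal H)$. By lemma 1, as $l\to\infty$ the random part of $\int\psi\,dX_l(\xi)^L$ has limiting mean $(1-\varepsilon)\iint\psi\,dt\,d\nu_\xi$ and limiting variance $O(1/L)$. Chebyshev's inequality gives (R2).

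The measure $\nu_\xi\otimes dt$ gives mass $O(\delta)$ to any set on which $|t|$ varies by at most $2\delta$. Only boundedly many tilt hyperplanes have $|t|\le R$. So the expected number of $\delta$-close pairs in this region that involve a random hyperplane has upper limit $O(\delta)$. This gives (R3). □

**Theorem 3.** *In the setting of theorem 1, suppose that $\sigma_l$ satisfies (1). Then*
$$\lim_{l\to\infty}l^{2m-d}\inf_{\theta_1,\dots,\theta_l}U(\Theta,\sigma_l)=\min_\nu I(\nu)\in(0,\infty),$$
*where $\nu$ ranges over probability measures on $\mathbb P$. Every weak limit point of asymptotically optimal designs minimizes $I$.*

**Proof.** The infimum does not exceed the expectation for a random design. By lemma 7, theorem 1(b) and (4), the upper limit is at most $(1-\varepsilon)^{d-2m}I(\nu)$ for all $\nu$ and $\varepsilon$. It is therefore at most $\inf I$.

Take designs whose uncertainty is $1+o(1)$ times the infimum. Every subsequence has a further subsequence with $\nu_l\to\nu$ for some $\nu$. Along it, the lower limit is at least $I(\nu)$ by theorem 1(a). Hence the limit exists and $I(\nu)=\inf I$.

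By (15), $v_{\nu^\circ}$ vanishes near the origin, so the minimum is finite. It is positive because, for every $\nu$, $v_\nu(r\xi)\to|\Omega|$ as $r\to\infty$ for almost every $\xi$. □

## 7. Examples

### 7.1. Planar cross-sections

Let $d=2$, and identify directions with angles in $[0,\pi)$. Let $c_\theta=P_\theta1_\Omega$ be the chord length function, and put
$$\ell(\theta)=\|c_\theta\|_{L^{2m-1}(\mathbb R)}.$$
This function is continuous and positive.

**Theorem 4.** *If the absolutely continuous part of $\nu$ has density $\rho$, then*
$$I(\nu)=\frac1{(2\pi)^{2m}(m-1)(2m-1)}\int_0^\pi\frac{\ell(\theta)^{2m-1}}{\rho(\theta)^{2m-2}}\,d\theta.$$
*The unique minimizer has density $\ell/\int_0^\pi\ell$. Under (1), views at the quantiles of this density are asymptotically optimal among all designs, and*
$$\inf_\Theta U\sim\frac{\big(\int_0^\pi\ell\big)^{2m-1}}{(2\pi)^{2m}(m-1)(2m-1)}\;l^{2-2m}.$$

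**Proof.** Differentiation of $\nu$ on the circle shows that (15) holds almost everywhere. So $Z_\nu(\xi)$ is a segment of length $2\pi\rho(\theta)/|\xi|$ in the direction $\theta\perp\xi$, and
$$v_\nu(\xi)=\int\big(c_\theta(s)-2\pi\rho(\theta)/|\xi|\big)_+\,ds.$$
Use polar coordinates, in which each $\theta$ occurs twice, together with
$$\int_0^\infty r^{1-2m}(c-b/r)_+\,dr=\frac{c^{2m-1}b^{2-2m}}{(2m-2)(2m-1)}.$$
This gives the formula for $I$.

Since $\int\rho\le1$, Hölder's inequality gives $\int\ell^{2m-1}\rho^{2-2m}\ge(\int\ell)^{2m-1}$. Equality holds only for $\rho=\ell/\int\ell$. The remaining assertions follow from lemma 7 and theorems 1 and 3. □

For the thin plate term $m=2$ on the unit disk, $\ell^3=3\pi$, and the optimal uncertainty is asymptotic to $1/(16\,l^2)$.

Equal angles are asymptotically optimal exactly when $\ell$ is constant, and their loss can be arbitrarily large. For an ellipse with semi-axes $1$ and $\varepsilon$, with $m=2$ and $\theta$ measured from the major axis,
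$$\ell(\theta)\propto(\sin^2\theta+\varepsilon^2\cos^2\theta)^{-1/3}.$$
The limiting ratio of the equiangular uncertainty to the optimum is the mean of $\ell^3$ divided by the cube of the mean of $\ell$. It has order $1/\varepsilon$ as $\varepsilon\to0$.

### 7.2. The ball

**Theorem 5.** *Let $\Omega$ be the unit ball of $\mathbb R^d$. Then*
$$\min I=I_*:=\frac{2m\,\Gamma(2m-d)}{4^m\,\Gamma(m+1)^2}.$$
*Both the uniform distribution on $\mathbb P$ and the measure $\nu^\circ$ attain this minimum. In particular, under (1), the equiangular tilt series is asymptotically optimal among all designs. For $d=3$, every proper mixture of the uniform distributions on two different great circles has $I>I_*$.*

**Proof.** Let $\phi$ be a uniform random angle, and put
$$b_s=\mathbb E|\cos\phi|^{2s}=\frac{\Gamma(2s+1)}{4^s\Gamma(s+1)^2}.$$
Then $I_*=b_m\Gamma(2m-d)/\Gamma(2m)$.

*Step 1: the two values.* For a unit vector $\omega$, let $D_s$ be the ball of radius $s$ in $\omega^\perp$. Since $Z_\nu(\omega)\subset\omega^\perp$, we may slice $\Omega$ orthogonally to $\omega$ and rescale each slice. Using $\int_{-1}^1(1-z^2)^{m-1/2}dz=\pi b_m$ gives
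$$I(\nu)=\frac{\pi b_m}{(2\pi)^d}\int_{S^{d-1}}\int_0^\infty s^{-2m}\,|D_s\ominus Z_\nu(\omega)|_{d-1}\,ds\,d\omega.\tag{16}$$
We also use $|S^{d-1}||S^{d-2}|=2(2\pi)^{d-1}/(d-2)!$.

Let $\nu$ be uniform, and let $e\perp\omega$ be a unit vector. Then $\int|\theta\cdot e|\,d\nu_\omega$ is the density at zero of $\theta\cdot\omega/|\theta\cdot e|$. This ratio has the standard Cauchy law, so the density is $1/\pi$ and $Z_\nu(\omega)=D_1$. The double integral in (16) is
$$\frac{2(2\pi)^{d-1}}{(d-1)!}\int_1^\infty s^{-2m}(s-1)^{d-1}ds=2(2\pi)^{d-1}\frac{\Gamma(2m-d)}{\Gamma(2m)}.\tag{17}$$
Hence $I(\nu)=I_*$.

For $\nu^\circ$, equation (15) shows that the zonoid is a segment of half-length $1/|\omega'|$. The volume in (16) therefore equals that of $\{x\in D_s:|\omega'||x\cdot\theta(\omega)|\ge1\}$.

Let $W=|\omega'||e\cdot\theta(\omega)|$, where $(\omega,e)$ is a uniform random orthonormal pair. Integrating first in $s$ and then in $|x|$, the double integral becomes
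$$\frac{|S^{d-1}||S^{d-2}|}{(2m-1)(2m-d)}\,\mathbb EW^{2m-d}.$$
For $d=2$, $W=1$. For $d>2$, $W^2$ is a product of independent $\mathrm{Beta}(1,\frac{d-2}2)$ and $\mathrm{Beta}(\frac12,\frac{d-2}2)$ variables, and the duplication formula applies. In both cases
$$\mathbb EW^p=\frac{\Gamma(p+1)\Gamma(d-1)}{\Gamma(p+d-1)}.$$
Substituting $p=2m-d$ gives the value (17) again.

*Step 2: a bound for every $\nu$.* We show that
$$(2\pi)^{-d}\int_{|\xi|>1}|\xi|^{-2m}v_\nu(\xi)\,d\xi\ge I_*.\tag{18}$$
By lemma 7 and (4), it suffices to treat limits of regular designs.

Let $\mathcal V_n$ be the polynomials of degree at most $n$ that are orthogonal in $L^2(\Omega)$ to all polynomials of lower degree. The classical Fourier formula for Zernike polynomials (see [10]) states that, for $f\in\mathcal V_n$,
$$\hat f(r\omega)=r^{-d/2}J_{n+d/2}(r)\,q_f(\omega).$$
Here $J$ is the Bessel function, and $f\mapsto q_f$ is a linear bijection onto the homogeneous polynomials of degree $n$.

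For $n\ge l$, those $f$ whose $q_f$ is divisible by $\prod_j(\theta_j\cdot\omega)$ are ghosts. They form a space of dimension $\binom{n-l+d-1}{d-1}$. Taking orthonormal bases of these mutually orthogonal spaces gives
$$k_{X_l(\xi),R}(0)\ge k_{X_l(\xi)}(0)\ge\sum_f|\hat f(l\xi)|^2.$$

The Weber–Schafheitlin formula [19, §13.41] gives, for $\alpha>k\ge0$,
$$\int_0^\infty J_\alpha(r)^2r^{-2k-1}dr=\frac{b_k\,\Gamma(\alpha-k)}{2\,\Gamma(\alpha+k+1)}.$$
For a unit vector $f\in\mathcal V_n$, the frequency radius $r_n$ under the probability measure $(2\pi)^{-d}|\hat f|^2d\xi$ therefore has density $(2n+d)J_{n+d/2}(r)^2/r$. Moreover $\mathbb E(n/r_n)^{2k}\to b_k$ for every positive integer $k$. By the method of moments, $n/r_n\to|\cos\phi|$ in law.

For $0\le w\in C_c((0,\infty))$, lemma 6 and Fatou's lemma now yield
$$\begin{aligned}\frac1{(2\pi)^d}\int w(|\xi|)v_\nu(\xi)\,d\xi&\ge\liminf_{l\to\infty}\;l^{-d}\sum_{n\ge l}\binom{n-l+d-1}{d-1}\mathbb E\,w(r_n/l)\\&\ge\int_1^\infty\frac{(s-1)^{d-1}}{(d-1)!}\,\mathbb E\,w\Big(\frac s{|\cos\phi|}\Big)ds.\end{aligned}$$
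Let $w(r)$ increase to $r^{-2m}1_{r>1}$. The right-hand side tends to $I_*$. This proves (18), and so $\min I=I_*$.

*Step 3: two axes.* Let $d=3$, and let the two circles have weights $p$ and $1-p$, where $0<p<1$. Take $\omega$ on both circles, and let $\theta,\theta'$ be their unit tangents there. By (15), the zonoids near $\omega$ are close to the parallelogram with vertices $\pm p\theta\pm(1-p)\theta'$.

The tangents are not parallel, so this parallelogram lies in the open unit ball. Hence $v_\nu>0$ on a subset of $\{|\xi|<1\}$ of positive measure. Together with (18), this gives $I(\nu)>I_*$. □

For $m=2$ and $d=3$, the optimal uncertainty is asymptotic to $1/(16\,l)$. The last assertion of theorem 5 also shows that $I$ need not be convex in three dimensions, although it is convex in the plane.

## 8. Summary

Near a given frequency, the polynomial vanishing on the sampled hyperplanes behaves like a function with spectrum in a zonoid. Multiplication and division by it match the ghosts supported in $\Omega$, to leading order, with arbitrary functions supported in $\Omega\ominus Z$. This gives the leading term of the uncertainty and reduces the optimal choice of views to minimizing (2).

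The results require parallel beams, convex support, one of the priors of section 3.1, and the noise range (1). Fan-beam cameras close to the object, spatially varying priors and larger noise are not covered. For bodies other than balls in dimension three or more, the optimal distributions are characterized as minimizers of (2) but are not computed explicitly.
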